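# Shared Responses Without Locality: A Short Proof of the Representation Theorem for IO Contractible Models

Claude

*Autonomous unpublished manuscript*

A Preprint

## Abstract

A decision maker may believe that past and future outputs respond to their inputs in the same unknown way. Johnston, Ong and Williamson showed that this assumption, conditionally independent and identical responses (CIIR), is equivalent to input-output (IO) contractibility, the conjunction of exchange commutativity and locality. Their proof combines De Finetti's theorem with a chain of lemmas about infinite Markov kernels. How much of this is needed? We prove the full equivalence from one elementary lemma, without assuming De Finetti's theorem or any martingale or ergodic theorem. We hold the inputs fixed, swap two outputs that have the same input, and average. Locality is never used as a hypothesis, so the result is slightly stronger than the original. We also shorten the proof of the same authors' theorem on precedent.

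**Keywords** causal inference · decision theory · exchangeability

## 1 Introduction

A record of past cases helps with a decision only if future cases resemble it in some respect. Often the resemblance is taken to lie in a response: the inputs may change when we act, but the way an output depends on its input does not.

Take a grower choosing a fertiliser, who has records of the fertiliser used on many plots and of the resulting yields. She might suppose that each fertiliser has an unknown yield distribution, and that every plot draws independently from the appropriate one. Since she never sees these distributions, she may prefer to express the assumption as a symmetry of her forecasts.

The main theorem of Johnston, Ong and Williamson [2023, Theorem 4.18], henceforth JOW, provides such a symmetry. It has two parts, each holding conditional on some auxiliary variable. *Exchange commutativity* says that relabelling the plots does not change the rule for forecasting yields from fertilisers. *Locality* says that the forecast for some plots ignores the fertilisers used on the others.

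In this paper we give a simpler proof. Suppose the grower is told the fertiliser on every plot, and every yield but one. By exchange commutativity, the missing yield can be swapped with that of any plot that received the same fertiliser. Averaging over these swaps shows that her forecast must be the long-run distribution of yields under that fertiliser. This is already the CIIR property. The only other thing to prove is that the long-run distribution exists, which takes one second-moment calculation.

### 1.1 Connections to previous work on exchangeability

JOW arrange the outputs in a table, with one column for each input value, and define the response from its limiting frequencies. We keep this definition. Their proof extends the symmetry to infinite reindexings (their Lemma B.2, Corollary B.3 and Theorem 4.9) and represents the model as a lookup in the table (Lemma 4.16). It then applies De Finetti's theorem (Lemma B.6) and shows that the limiting frequencies survive the lookup (Lemma B.7). String diagrams are used to assemble these pieces. Much of this work goes into comparing different input sequences. We never compare them, and we use none of these results.

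JOW also derive CIIR from exchange commutativity when the auxiliary variable is trivial and the law of the inputs is dominated by an exchangeable law (their Theorem B.9). Our proof removes both restrictions. Their programme is developed further in Johnston et al. [2025], but our numbering and comparisons refer only to the 2023 preprint.

Barrett and Leifer [2009, Theorem 4] prove a related representation for finite input and output sets, by reduction to De Finetti's theorem. Their nonsignalling condition corresponds to locality. They need it because their mixing distribution may not depend on the inputs.

Our lemma is a form of the classical theorem on partial exchangeability [de Finetti, 1938]; see Campbell et al. [2019] for a modern statement. We prove it in full, using familiar techniques. The second-moment calculation goes back to de Finetti [1937] and appears in Kallenberg [2005, Chapter 1]. Passing through the squares is the usual way to prove the strong law for uncorrelated variables. Averaging over permuted indices is used in, for example, Potaptchik et al. [2024], conditioning one term on the rest in Chen et al. [2025], and binary coding in Gerstenberg et al. [2016]. Our contribution is to show that JOW's theorem needs only swaps that leave the inputs unchanged, and that these swaps give its conclusion directly.

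### 1.2 Outline

Sections 2 and 3 fix notation. Section 4 states and proves the representation theorem; the entire argument is in the proofs of Lemma 4.5 and Theorem 4.6. Section 5 treats precedent. Appendix A compares our conventions with JOW's, and Appendix B contains the proof for Section 5.

## 2 Technical Prerequisites

### 2.1 Probability notation

A random variable $\mathsf X$ takes values in $X$, and $\Delta(X)$ is the space of probability measures on $X$. We put $\mathbb N=\{1,2,\dots\}$. For a sequence $y$, we write $y_S$ for the subsequence indexed by $S$, $y_{\neq i}$ for all terms but the $i$th, and $y_\rho=(y_{\rho(i)})_i$ for its rearrangement by a permutation $\rho$. Equations between conditional probabilities hold almost surely.

A Markov kernel $\mathbb K$ is a *version* of the conditional distribution $\mathbb P^{\mathsf Y|\mathsf X}$ if, for all bounded measurable $f$,

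$$\mathbb E f(\mathsf X,\mathsf Y)=\mathbb E\int f(\mathsf X,y)\,\mathbb K(\mathrm dy|\mathsf X).\tag{1}$$

When $Y$ is standard Borel, versions exist, and any two give the same measure at $\mathbb P^{\mathsf X}$-almost every point.

### 2.2 Cylinders

Every standard Borel space is Borel isomorphic to a closed subset of $\{0,1\}^{\mathbb N}$ [Kechris, 1995, Theorem 15.6]. We therefore take the output space $Y$ to be such a subset.

A *cylinder* in $Y$, or in a countable power of $Y$, is a set determined by finitely many binary digits. The cylinders form a countable algebra that generates the measurable sets. They are compact and open, so a partition of a cylinder into nonempty cylinders is finite. By Carathéodory's extension theorem, a finitely additive probability on the cylinders thus extends uniquely to a probability measure.

## 3 Decision Models

**Definition 3.1 (Decision model).** A decision model assigns a probability measure $\mathbb P_\alpha$ on a fixed space $(\Omega,\mathcal F)$ to each option $\alpha\in C$.

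**Definition 3.2 (Sequential input-output model).** A sequential input-output model $(\mathbb P_\cdot,\mathsf D,\mathsf Y)$ is a decision model with inputs $\mathsf D=(\mathsf D_i)_{i\in\mathbb N}$ in a countable set $D$ and outputs $\mathsf Y=(\mathsf Y_i)_{i\in\mathbb N}$ in a standard Borel space $Y$.

**Definition 3.3 (Infinite support).** A sequence $d\in D^{\mathbb N}$ is *full* if it takes every value in $D$ infinitely often. The inputs have infinite support if $\mathsf D$ is $\mathbb P_\alpha$-almost surely full for every $\alpha$.

## 4 Inferring shared responses when pairs can be exchanged

### 4.1 Symmetries of input-output models

Let $\mathsf W$ be any random variable on $\Omega$.

**Definition 4.1 (Exchange commutativity).** The model commutes with exchange over $\mathsf W$ if, for each $\alpha$ and each finite permutation $\rho$, the conditionals $\mathbb P_\alpha^{\mathsf Y|\mathsf W\mathsf D}$ and $\mathbb P_\alpha^{\mathsf Y_\rho|\mathsf W\mathsf D_\rho}$ have a common version.

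**Definition 4.2 (Locality).** The model is local over $\mathsf W$ if, for each $\alpha$ and each finite $S\subset\mathbb N$, $\mathsf Y_S$ is independent of $\mathsf D_{\mathbb N\setminus S}$ given $(\mathsf W,\mathsf D_S)$ under $\mathbb P_\alpha$.

**Definition 4.3 (IO contractibility).** The model is IO contractible over $\mathsf W$ if it has both of these properties over $\mathsf W$.

### 4.2 Preliminaries

For a full sequence $d$, let $k(r,j)$ be the position of the $r$th occurrence of $j$ in $d$. The $r$th *row* of $(d,y)$ is

$$t_r:=(y_{k(r,j)})_{j\in D}\in Y^D .$$

**Definition 4.4 (Directing random conditional).** Suppose $d$ is full and the limit

$$h(d,y)(B):=\lim_{n\to\infty}\frac1n\sum_{r=1}^n \mathbb 1_B(t_r)\tag{2}$$

exists for every cylinder $B\subset Y^D$. These limits are finitely additive, so they define $h(d,y)\in\Delta(Y^D)$. For all other $(d,y)$, let $h(d,y)$ be one fixed probability measure. The directing random conditional is $\mathsf H:=h(\mathsf D,\mathsf Y)$.

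The map $h$ is measurable because there are countably many cylinders, and it does not involve $\alpha$. For $\nu\in\Delta(Y^D)$ we write $\nu_j$ for the $j$th marginal, so $\mathsf H_j$ is the long-run distribution of outputs whose input is $j$.

Changing one output changes only one row, which affects neither the existence nor the values of the limits in (2). Hence

$$h(d,y)\text{ is a function of }(d,y_{\neq i}),\quad\text{for every }i.\tag{3}$$

**Lemma 4.5 (Forecasting one missing output).** Let $d$ be full. Let $\mu\in\Delta(Y^{\mathbb N})$ be invariant under swapping $y_i$ and $y_k$ whenever $d_i=d_k$. Then, for every $i$ and measurable $A\subset Y$,

$$\mu(y_i\in A\mid y_{\neq i})=h(d,y)_{d_i}(A).$$

*Proof.* *The limits in (2) exist almost surely.* Fix a cylinder $B$, put $\xi_r=\mathbb 1_B(t_r)$, and let $M_n=\frac1n\sum_{r\le n}\xi_r$. The set $B$ involves finitely many $j\in D$, so finitely many permitted swaps interchange any two of the $\xi_r$ and fix the rest. Thus $a=\mathbb E_\mu\xi_r^2$ and $b=\mathbb E_\mu\xi_r\xi_s$ do not depend on the indices $r\ne s$.

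For $n\le m$, write $M_n-M_m=\sum_r c_r\xi_r$. The coefficients satisfy $\sum_r c_r=0$ and $\sum_r c_r^2=\frac1n-\frac1m$, so

$$\mathbb E_\mu(M_n-M_m)^2=(a-b)\sum_r c_r^2+b\Big(\sum_r c_r\Big)^2\le\frac1n-\frac1m .$$

By Cauchy–Schwarz, $\mathbb E_\mu|M_{(n+1)^2}-M_{n^2}|\le\sqrt2\,n^{-3/2}$. This is summable, so $M_{n^2}$ converges almost surely. The whole sequence then converges, because $|M_m-M_{n^2}|\le (m-n^2)/m\le 2/n$ for $n^2\le m<(n+1)^2$. A single null set serves for the countably many cylinders.

*The limit is the forecast.* Put $j=d_i$. Let $A\subset Y$ be a cylinder, and let $F$ be an event determined by finitely many coordinates other than $y_i$. For all but finitely many $r$, swapping $y_i$ with $y_{k(r,j)}$ preserves $F$ as well as $\mu$, and so

$$\int_F \mathbb 1_A(y_i)\,\mathrm d\mu=\int_F \mathbb 1_A(y_{k(r,j)})\,\mathrm d\mu .$$

Average over $r\le n$ and let $n\to\infty$. By (2) and bounded convergence,

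$$\int_F \mathbb 1_A(y_i)\,\mathrm d\mu=\int_F h(d,y)_j(A)\,\mathrm d\mu .$$

Both sides are finite measures in each of $F$ and $A$. The identity therefore extends from the generating algebras to all $F\in\sigma(y_{\ne i})$ and all measurable $A$. By (3), the last integrand is $\sigma(y_{\neq i})$-measurable, so it is the conditional probability. □

### 4.3 Statement and proof of the representation theorem

Conditions 1–3 below are those of JOW's Theorem 4.18, and condition 0 is our addition. Condition 2 writes their two requirements as a single equation: $\mathsf Y_i$ is independent of the other pairs and of the option given $(\mathsf H,\mathsf D_i)$, and its conditional distribution is the same for every $i$.

**Theorem 4.6 (Representation of IO contractible models).** Let $(\mathbb P_\cdot,\mathsf D,\mathsf Y)$ be a sequential input-output model whose inputs have infinite support. The following are equivalent.

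0. The model commutes with exchange over some $\mathsf W$.
1. The model is IO contractible over some $\mathsf W$.
2. There is a Markov kernel $\mathbb L$ from $\Delta(Y^D)\times D$ to $Y$ such that, for all $\alpha$, $i$ and measurable $A$,
$$\mathbb P_\alpha(\mathsf Y_i\in A\mid \mathsf H,\mathsf D,\mathsf Y_{\ne i})=\mathbb L(A|\mathsf H,\mathsf D_i).$$
3. There is a Markov kernel $\mathbb L$ from $\Delta(Y^D)\times D$ to $Y$ such that, for all $\alpha$ and measurable $A_1,A_2,\dots$,
$$\mathbb P_\alpha\Big(\mathsf Y\in\prod_{i}A_i\,\Big|\,\mathsf H,\mathsf D\Big)=\prod_{i}\mathbb L(A_i|\mathsf H,\mathsf D_i).$$

When they hold, we may take $\mathsf W=\mathsf H$ and $\mathbb L(\cdot|\nu,j)=\nu_j$.

*Proof.* $1\Rightarrow0$ holds by definition.

$0\Rightarrow2$: Fix $\alpha$ and a version $(w,d)\mapsto\mu_{w,d}$ of $\mathbb P_\alpha^{\mathsf Y|\mathsf W\mathsf D}$. Let $\rho$ be a transposition, and let $\mathbb K$ be the common version in Definition 4.1. Conditioning on $(\mathsf W,\mathsf D_\rho)$ is the same as conditioning on $(\mathsf W,\mathsf D)$. So for almost every $(w,d)$, under $\mu_{w,d}$,

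$$y\text{ has law }\mathbb K(\cdot|w,d)\qquad\text{and}\qquad y_\rho\text{ has law }\mathbb K(\cdot|w,d_\rho).$$

These laws coincide if $d_\rho=d$. There are countably many transpositions, so Lemma 4.5 applies to $d$ and $\mu_{w,d}$ for almost every $(w,d)$. For bounded measurable $f$, it gives

$$\int f(w,d,y_{\ne i})\,\big[\mathbb 1_A(y_i)-h(d,y)_{d_i}(A)\big]\,\mu_{w,d}(\mathrm dy)=0 .$$

Integrating over $(w,d)$ and using (1) and (3), we obtain

$$\mathbb P_\alpha(\mathsf Y_i\in A\mid\mathsf W,\mathsf D,\mathsf Y_{\ne i})=\mathsf H_{\mathsf D_i}(A).\tag{4}$$

Since $\mathsf H$ is a function of $(\mathsf D,\mathsf Y_{\neq i})$, we may remove $\mathsf W$ from the conditioning and insert $\mathsf H$. This is condition 2 with $\mathbb L(\cdot|\nu,j)=\nu_j$, which depends on neither $i$ nor $\alpha$.

$2\Rightarrow3$: Conditioning first on $(\mathsf H,\mathsf D,\mathsf Y_{\ne n})$ gives

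$$\mathbb E_\alpha\Big[\prod_{i\le n}\mathbb 1_{A_i}(\mathsf Y_i)\,\Big|\,\mathsf H,\mathsf D\Big]=\mathbb L(A_n|\mathsf H,\mathsf D_n)\;\mathbb E_\alpha\Big[\prod_{i<n}\mathbb 1_{A_i}(\mathsf Y_i)\,\Big|\,\mathsf H,\mathsf D\Big].$$

Induct on $n$, then let $n\to\infty$.

$3\Rightarrow1$: Take $\mathsf W=\mathsf H$. The kernel $(\nu,d)\mapsto\bigotimes_i\mathbb L(\cdot|\nu,d_i)$ is a version of $\mathbb P_\alpha^{\mathsf Y|\mathsf H\mathsf D}$. Reordering the factors shows that it is also a version of every $\mathbb P_\alpha^{\mathsf Y_\rho|\mathsf H\mathsf D_\rho}$. Its marginal on the coordinates in $S$ depends only on $(\nu,d_S)$, which gives locality. □

JOW use their theorem to show that, under CIIR, infinite datasets are interchangeable (their Theorem 4.17 and the forward direction of Theorem 4.20). This too now has a short proof.

**Corollary 4.7 (Interchangeable datasets).** Suppose the conditions of Theorem 4.6 hold. Then (2) holds almost surely at $(\mathsf D,\mathsf Y)$ for each measurable $B$. If $S\subset\mathbb N$ and $\mathsf D_S$ has infinite support, then $h(\mathsf D_S,\mathsf Y_S)=\mathsf H$ almost surely, and for $i\notin S$,

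$$\mathbb P_\alpha(\mathsf Y_i\in A\mid\mathsf D_i,\mathsf D_S,\mathsf Y_S)=h(\mathsf D_S,\mathsf Y_S)_{\mathsf D_i}(A).$$

*Proof.* By condition 3, given $(\mathsf H,\mathsf D)$ the rows of $(\mathsf D_S,\mathsf Y_S)$ are independent with common law $\bigotimes_j\mathsf H_j$. By the strong law of large numbers, their frequency in any measurable $B$ tends to $(\bigotimes_j\mathsf H_j)(B)$. Applying this to the cylinders gives $h(\mathsf D_S,\mathsf Y_S)=\bigotimes_j\mathsf H_j$, and the case $S=\mathbb N$ identifies this measure with $\mathsf H$. Finally, take conditional expectations in (4). □

### 4.4 Does locality add anything?

Over a prescribed $\mathsf W$ it does, as JOW observe in their Example B.4. The following example shows how this is compatible with Theorem 4.6.

**Example 4.8.** Draw $\Theta$ uniformly from $\{1/3,2/3\}$. Given $\Theta$, let all inputs and outputs be independent Bernoulli$(\Theta)$ variables. The pairs are exchangeable, so the model commutes with exchange over a constant $\mathsf W$. It is not local over that $\mathsf W$, since the input frequencies reveal $\Theta$ and $\mathbb P(\mathsf Y_1=1\mid\mathsf D)=\Theta$ is not a function of $\mathsf D_1$. It is local over $\mathsf H$, which also determines $\Theta$.

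Equation (4) shows that this is the only way locality can fail under exchange commutativity and infinite support. Other inputs are informative about an output only through what they reveal about $\mathsf H$.

## 5 Inferring shared responses when some inputs are latent

JOW's second result, their Theorem 5.8, passes from CIIR with latent inputs $\mathsf E_i$ to CIIR with observed inputs $\mathsf X_i$. Observations $(\mathsf Z_i,\mathsf E_i,\mathsf X_i,\mathsf Y_i)$ are indexed by $\mathbb N$. One further index $c$, ordered last, describes the consequences of the decision.

All these variables are discrete. We make explicit two requirements implicit in their argument: $E$ and $X$ are finite, so that $\Delta(E\times X)$ has a uniform measure, and $Z$ has at least two elements.

Let $\mathsf G=(\mathsf G_z)_{z\in Z}$ be the response of $(\mathsf E_i,\mathsf X_i,\mathsf Y_i)$ to $\mathsf Z_i$ among the observations. We write $\mathsf G_z(e,x)$, $\mathsf G_z(y|x)$ and so on for its marginals and conditionals. Let $\mathbb Q_\cdot$ be the model after conditioning on the event that $\mathsf G_z(y|x)$ does not depend on $z$, and call the common value $\gamma(y|x)$.

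**Definition 5.1 (Latent responses).** The model has latent responses if, for each $\alpha$, there is a kernel $\mathbb F$ such that

$$\mathbb Q_\alpha(\mathsf E_i=e,\mathsf X_i=x,\mathsf Y_i=y\mid\mathsf G,\mathsf Z_i)=\mathsf G_{\mathsf Z_i}(e,x,y),\qquad i\in\mathbb N,\tag{5}$$

$$\mathbb Q_\alpha(\mathsf X_i=x,\mathsf Y_i=y\mid\mathsf G,\mathsf E_i,(\mathsf E,\mathsf X,\mathsf Y)_{<i})=\mathbb F(x,y|\mathsf G,\mathsf E_i),\qquad i\in\mathbb N\cup\{c\}.\tag{6}$$

These equations follow from JOW's two CIIR assumptions, taken conditional on $\mathsf G$ as in their proof.

**Definition 5.2 (Diversity).** The model is diverse if the following holds for each $\alpha$ and $z\ne z'$. Given the whole array of conditionals $\mathsf G_\cdot(\cdot|e,x)$, the joint law of the $E\times X$ marginals of $\mathsf G_z$ and $\mathsf G_{z'}$ is almost surely absolutely continuous with respect to the uniform measure on $\Delta(E\times X)^2$.

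Diversity makes every $\mathsf G_z(e,x)$ almost surely positive. Every latent state therefore has precedent in the observations, and we need not assume this separately.

**Theorem 5.3 (From latent to observed responses).** If $\mathbb Q_\cdot$ has latent responses and is diverse, then for all $\alpha$ and $i\in\mathbb N\cup\{c\}$,

$$\mathbb Q_\alpha(\mathsf Y_i=y\mid\mathsf G,\mathsf X_i,(\mathsf X,\mathsf Y)_{<i})=\gamma(y|\mathsf X_i).$$

That is, the pairs $(\mathsf X_i,\mathsf Y_i)$ have conditionally independent and identical responses.

*Proof.* Following JOW, we turn the observed independence into a polynomial equation. We write it as a bilinear form whose coefficients can be read off directly, which replaces their case analysis. The details are in Appendix B. □

## 6 Conclusion

With the inputs held fixed, exchange commutativity lets us swap outputs that share an input. One average over these swaps identifies the forecast of any output from all the others, and the representation theorem follows. The argument places no condition on the law of the inputs beyond infinite support.

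It does rely on the symmetry holding given the entire input sequence. This generally fails when later inputs are chosen in the light of earlier outputs, so, like JOW's theorem, ours does not cover that setting.

## A Comparison of conventions

Here we check that our conventions do not weaken JOW's theorem. Nothing in this appendix is used in the proof of Theorem 4.6.

**Spaces and support.** JOW also work with standard measurable spaces (their Appendix A). Their infinite support over $\mathsf W$ implies Definition 3.3 by integration. Conversely, Definition 3.3 gives infinite support over any $\mathsf W$, including $\mathsf H$, after $\mathbb P_\alpha^{\mathsf D|\mathsf W}$ is changed on a null set.

**The symmetries.** As a hypothesis, we use only a common version for each $\alpha$ and each transposition separately. As a conclusion, we obtain one product kernel, for all options, that has both symmetries at every point. The theorem therefore also holds if the symmetries are required pointwise, or if locality is required only for single outputs. As in JOW's formal statement and proof, $\mathsf W$ is existentially quantified in condition 1. Example 4.8 shows that it cannot be prescribed.

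**Identical responses.** The equality $\mathbb P_\alpha^{\mathsf Y_i|\mathsf H\mathsf D_i}=\mathbb P_\alpha^{\mathsf Y_k|\mathsf H\mathsf D_k}$ in their condition 2 might be read as giving only a common version for each $\alpha,i,k$. Their independence requirement then makes $\mathsf Y_i$ and $\mathsf Y_k$ independent given $\mathsf H$, $\mathsf D$ and the remaining outputs, with equal laws when $\mathsf D_i=\mathsf D_k$. This supplies the swap invariance used in $0\Rightarrow2$, with $\mathsf W=\mathsf H$. So this reading is equivalent to ours.

**The directing random conditional.** JOW define $\mathsf H$ by (2) on measurable rectangles, with a default when a limit fails to exist. Under condition 0, Corollary 4.7 shows that our $\mathsf H$ satisfies their formula almost surely for each rectangle. The countably many cylinder rectangles determine a measure, so the two definitions agree almost surely. The implications $2\Rightarrow3\Rightarrow1$ use no property of $\mathsf H$, and hold for either definition.

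## B Latent inputs

*Proof of Theorem 5.3.* Fix $\alpha$, $x$, $y$ and $z\neq z'$. Put $a_e=\mathsf G_z(y|e,x)$ and $b_e=\mathsf G_{z'}(y|e,x)$, and let $p,q$ be the $E\times X$ marginals of $\mathsf G_z,\mathsf G_{z'}$. Clearing denominators in $\mathsf G_z(y|x)=\mathsf G_{z'}(y|x)$ gives, almost surely,

$$\sum_{e,e'}(a_e-b_{e'})\,p(e,x)\,q(e',x)=0.\tag{7}$$

Condition on the array in Definition 5.2, which fixes $a$ and $b$. The left side of (7) is then a polynomial on $\Delta(E\times X)^2$, whose value at the vertex $(\delta_{(e,x)},\delta_{(e',x)})$ is $a_e-b_{e'}$.

A nonzero real polynomial vanishes only on a Lebesgue null set [Okamoto, 1973]. If some $a_e-b_{e'}$ were nonzero, diversity would therefore give (7) conditional probability zero. Hence, almost surely, $a_e=b_{e'}$ for all $e,e'$. In particular $a_e$ is constant in $e$, and so equals $\gamma(y|x)$. There are countably many choices of $x,y,z,z'$, so almost surely

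$$\mathsf G_z(e,x,y)=\mathsf G_z(e,x)\,\gamma(y|x)\qquad\text{for all }z,e,x,y.$$

Now compute the law of $(\mathsf E_1,\mathsf X_1,\mathsf Y_1)$ given $\mathsf G$ in two ways, from (6) and from (5):

$$\mathbb Q_\alpha(\mathsf E_1=e\mid\mathsf G)\,\mathbb F(x,y|\mathsf G,e)=\gamma(y|x)\sum_z\mathbb Q_\alpha(\mathsf Z_1=z\mid\mathsf G)\,\mathsf G_z(e,x).$$

The first factor on the left is positive, since every $\mathsf G_z(e,x)$ is. Summing over $y$ and comparing gives

$$\mathbb F(x,y|\mathsf G,e)=\mathbb F(x|\mathsf G,e)\,\gamma(y|x).$$

Substitute this into (6) and condition on $\mathsf X_i$. For every $i\in\mathbb N\cup\{c\}$,

$$\mathbb Q_\alpha(\mathsf Y_i=y\mid\mathsf G,\mathsf E_i,\mathsf X_i,(\mathsf E,\mathsf X,\mathsf Y)_{<i})=\gamma(y|\mathsf X_i).$$

The right side is a function of $(\mathsf G,\mathsf X_i)$, so the latent inputs can be removed from the conditioning. □

If (6) is assumed with all other indices in place of the earlier ones, the same proof gives the conclusion with all other indices. The steps $2\Rightarrow3\Rightarrow1$ of Theorem 4.6, with $\mathsf G$ in place of $\mathsf H$, then show that $(\mathbb Q_\cdot,\mathsf X,\mathsf Y)$ is IO contractible over $\mathsf G$.
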